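# Almost Globally Stable Intrinsic Reduced Attitude Formations with Auxiliary Agents: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which static formations of reduced attitudes can be stabilized almost globally by the sign-reversed consensus protocol, when auxiliary agents are allowed and only the undirected inter-agent graph is designed. A set of configurations of $k$ agents is shown to be the projection of an almost globally asymptotically stable compact set of equilibria if and only if it is nonempty, closed, invariant under rotations and reflections, and semialgebraic over the rationals. All gains are equal, and the graph can be chosen connected with exactly three neighbors per agent, whereas two neighbors yield only formations on a great circle. In particular, a single shape is attainable, up to rotation and reflection, exactly when the cosines of its pairwise angles are algebraic numbers. No polynomial feedback with algebraic coefficients and the same symmetry attains more. Arbitrary shapes are attainable to any prescribed accuracy. The number of auxiliary agents is not estimated.

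## 1 Introduction

Coordinating the attitudes of several rigid bodies is a basic task for satellite clusters and camera networks. Often only the direction of one body axis matters. This direction is called the reduced attitude, and it evolves on the 2-sphere $\mathcal S^2$. Synchronization on $\mathcal S^2$ is well understood: the standard consensus protocol converges almost globally on every connected undirected graph [12]. Formations are harder to obtain, and most designs store the desired relative attitudes in the controllers.

Song, Markdahl, Zhang, Hu and Hong [17] proposed a different approach, which they called *intrinsic* formation. Each agent simply turns away from its neighbors, and the pattern is left to the graph and the geometry of the sphere. They proved that an undirected ring leads almost globally to two antipodal clusters when its size is even, and to equally spaced points on a great circle when its size is odd. They presented this as a partial answer to a general question: can a desired formation be stabilized, with relative measurements only, by choosing a suitable graph?

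Later work used symmetry. The regular tetrahedron was stabilized in [19], almost globally for suitable angle-dependent gains. The five Platonic solids were stabilized locally in [18], with angle-dependent gains and graphs that inherit the symmetries of the solid. As noted in [18], the obstacle to a global analysis is that the equilibria of larger systems cannot be listed. Undesired stable equilibria do occur: with general weights they exist for six agents on $\mathcal S^2$ [14].

This paper answers the question for static formations when auxiliary agents, running the same protocol, may be added. The control law of [17] is left unchanged. Theorem 5.3 shows that the formations it stabilizes almost globally are exactly the nonempty, closed, $\mathcal O(3)$-invariant sets that can be described by polynomial equations and inequalities with rational coefficients. Cubic graphs suffice, and the desired shape need not have any symmetry.

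Universality results are known in several neighboring subjects. The configuration spaces of linkages are universal [13, 8], and Kourganoff [9] realized every compact semialgebraic subset of $(\mathcal S^2)^k$ by a pinned spherical linkage. Rigid planar frameworks with unit bars realize all positive algebraic distances [11]. Certain spin models reproduce the low-energy states of all others [5], and Kuramoto networks can have manifolds of stable equilibria [15]. The present problem differs from these in two respects: (i) they describe realizations, low-energy states or some of the stable states, while here *every* undesired equilibrium must be unstable; (ii) there are no lengths, weights or pinned vertices to tune, and yet the formation must be exact.

The construction has two parts. The first subgraph, called the guide, reaches the desired formation approximately from almost all initial states. The second is a linkage whose bars are rings of three and five agents. It encodes the formation exactly, but on its own it may have undesired stable states. The two are connected by tethers made of large odd rings. The tethers keep the linkage close to the guide, and we prove that they exert no torque at any stable equilibrium. The guide therefore removes the undesired states without passing on its error.

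Section 2 collects notation. Section 3 states the problem, derives the necessary condition and analyzes the basic subgraphs. Approximate and exact formation are treated in Sections 4 and 5. Section 6 gives examples and Section 7 concludes.

## 2 Notations and preliminaries

The reduced attitude $\Gamma_i\in\mathcal S^2$ of agent $i$ obeys $\dot\Gamma_i=\omega_i\times\Gamma_i$, where the angular velocity $\omega_i$ is the control. The state of $N$ agents is $\mathbf\Gamma=\{\Gamma_i\}\in(\mathcal S^2)^N$, and $\Pi$ denotes the projection onto the first $k$ factors. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$.

The geodesic distance is $d(x,y)=\arccos(x^Ty)$, and $\theta_{ij}=d(\Gamma_i,\Gamma_j)$. Products of spheres carry the maximum of the distances in the factors. The group $\mathcal O(3)$ acts on all factors simultaneously, and an *orbit* means an orbit of this action.

A compact invariant set is *almost globally asymptotically stable* if it is Lyapunov stable, attracts a neighborhood of itself, and attracts almost every initial state.

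A set is *$\mathbb Q$-semialgebraic* if it is a finite Boolean combination of sets defined by polynomial equations and inequalities with rational coefficients. By the Tarski–Seidenberg theorem, allowing quantifiers and real algebraic coefficients does not enlarge this class. Such a set has finitely many connected components, and each is $\mathbb Q$-semialgebraic [1].

We use the following standard facts about $\theta=d(x,y)$. The function $\theta^2/2$ is smooth where $\theta<\pi$. Its gradient in $x$ is $-\theta t$, where $t$ is the unit tangent vector at $x$ pointing to $y$. Its Hessian in $x$ has eigenvalues

$$
1\ \text{ along }t,\qquad \theta\cot\theta\ \text{ orthogonally to }t, \tag{1}
$$

both equal to $1$ when $\theta=0$. Since the curvature is positive, the second variation formula bounds its joint Hessian in a direction $(\xi,\zeta)$ from above by $(\|\xi\|+\|\zeta\|)^2$.

## 3 Problem formulation and control design

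### 3.1 Intrinsic formation with auxiliary agents

All graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite, simple and undirected, and $\mathcal N_i$ is the neighbor set of $i$. A graph is *cubic* if all its degrees equal three. The control law of [17] is $\omega_i=-\sum_{j\in\mathcal N_i}\Gamma_i\times\Gamma_j$, which gives the closed-loop system

$$
\dot\Gamma_i=-(I-\Gamma_i\Gamma_i^T)\sum_{j\in\mathcal N_i}\Gamma_j,\qquad i\in\mathcal V. \tag{2}
$$

**Definition 3.1.** A system on $(\mathcal S^2)^N$, $N\ge k$, *generates* $\mathcal F\subset(\mathcal S^2)^k$ if it has a compact, almost globally asymptotically stable set of equilibria $\mathcal M$ with $\Pi(\mathcal M)=\mathcal F$. The agents $k+1,\dots,N$ are called auxiliary.

*Intrinsic formation problem:* find all sets $\mathcal F$ that are generated by (2) on some graph.

There are only finitely many graphs on $k$ vertices, so auxiliary agents are needed for all but finitely many $\mathcal F$. Call $\mathcal F$ *admissible* if it is nonempty, closed, $\mathcal O(3)$-invariant and $\mathbb Q$-semialgebraic. The next lemma shows that admissibility is necessary for a much wider class of systems than (2).

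**Lemma 3.2.** *Suppose $\mathcal F$ is generated by an $\mathcal O(3)$-equivariant polynomial vector field with real algebraic coefficients. Then $\mathcal F$ is admissible.*

**Proof.** Since $\mathcal M$ attracts a neighborhood, it is open as well as closed in the set of equilibria. It is therefore a union of connected components of that set. Hence $\mathcal M$ and $\mathcal F$ are nonempty, compact and $\mathbb Q$-semialgebraic.

Let $R\in\mathcal O(3)$. Then $R\mathcal M$ is also a stable set of equilibria, and $R\mathcal M\setminus\mathcal M$ is compact. Suppose the latter set is nonempty. It has positive distance from $\mathcal M$, so by stability and continuity all trajectories starting sufficiently near it stay near it. This contradicts the almost global attractivity of $\mathcal M$. Thus $R\mathcal M\subset\mathcal M$ for all $R$. ∎

### 3.2 Second-order equilibria

System (2) is the negative gradient flow of

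$$
V_{\mathcal G}(\mathbf\Gamma)=\sum_{\{i,j\}\in\mathcal E}(1+\Gamma_i^T\Gamma_j).
$$

The Hessian of $V_{\mathcal G}$ on tangent vectors $\xi_i\perp\Gamma_i$ is

$$
H(\xi)=\sum_{\{i,j\}\in\mathcal E}\Big[2\xi_i^T\xi_j-\Gamma_i^T\Gamma_j\big(\|\xi_i\|^2+\|\xi_j\|^2\big)\Big]. \tag{3}
$$

At an equilibrium all $\omega_i$ vanish. Summing them over any $S\subset\mathcal V$ gives the torque balance

$$
\sum_{i\in S}\ \sum_{j\in\mathcal N_i\setminus S}\Gamma_i\times\Gamma_j=0. \tag{4}
$$

Let $\Sigma(\mathcal G)$ be the set of *second-order equilibria*, that is, equilibria at which $H$ is positive semidefinite. This set is compact and $\mathcal O(3)$-invariant, and it contains all local minimizers of $V_{\mathcal G}$.

We call $\mathcal G$ *tame* if every point of $\Sigma(\mathcal G)$ is a local minimizer. We call $\mathcal G$ *nondegenerate* if, at every point of $\Sigma(\mathcal G)$, the attitudes are not all collinear and the kernel of $H$ consists only of the infinitesimal rotations. In that case $\Sigma(\mathcal G)$ is a finite union of exponentially stable orbits, and $\mathcal G$ is tame. The next lemma is standard, and its proof is in Appendix A.

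**Lemma 3.3.** *Every trajectory of (2) converges to an equilibrium, which lies in $\Sigma(\mathcal G)$ for almost every initial state. If $\mathcal G$ is tame, then $\Sigma(\mathcal G)$ is almost globally asymptotically stable and has a neighborhood containing no other equilibrium.*

It is shown in [17, Section 5] that on an odd ring the linearization has a positive eigenvalue at every equilibrium other than the cyclic formation. We use this result in the following form.

**Lemma 3.4** ([17]). *If $\mathcal G$ is a ring of odd size $m\ge3$, then $\Sigma(\mathcal G)$ is a single orbit, consisting of the global minimizers. On it, adjacent agents are at distance $\pi-\pi/m$.*

The triangle is moreover nondegenerate. Its minimizers satisfy $\Gamma_1+\Gamma_2+\Gamma_3=0$, and there $H(\xi)=\|\xi_1+\xi_2+\xi_3\|^2$ has rank three.

**Lemma 3.5.** *Let $\mathcal G$ be obtained from disjoint graphs $\mathcal G_1,\mathcal G_2$ by adding one edge $\{i,j\}$ between them. Then*

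$$
\Sigma(\mathcal G)=\{\mathbf\Gamma\in\Sigma(\mathcal G_1)\times\Sigma(\mathcal G_2):\Gamma_j=-\Gamma_i\}.
$$

*If both graphs are tame, so is $\mathcal G$. If $\mathcal G_1$ is nondegenerate and $\mathcal G_2$ is a single vertex, then $\mathcal G$ is nondegenerate.*

**Proof.** Let $\mathbf\Gamma\in\Sigma(\mathcal G)$. A rigid rotation of $\mathcal G_2$ changes only the term $1+\Gamma_i^T\Gamma_j$, so the first- and second-order conditions force $\Gamma_j=-\Gamma_i$. Any smooth motion of one subgraph can be accompanied by a rigid rotation of the other that keeps this term zero. Hence both restrictions of $\mathbf\Gamma$ are second-order equilibria.

The converse inclusion and tameness follow because the new term is nonnegative and vanishes when $\Gamma_j=-\Gamma_i$. Its Hessian there is $\|\xi_i+\xi_j\|^2$, which gives the last claim. ∎

Thus a tree attached to a vertex copies the attitude of that vertex, with alternating signs, and does not disturb the rest of the graph.

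### 3.3 Chains and wires

Take a path $0,1,\dots,\ell$ of even length $\ell\ge4$, called the *spine*. Choose pairwise vertex-disjoint edges of the spine, none containing $0$ or $\ell$, and complete each to an odd ring by adding a new path. The result is a *chain* with *terminals* $0$ and $\ell$. A chain without rings is a *wire*. When a chain is part of a larger graph, only its terminals may have further edges.

For a chain $\mathcal C$, let $J(\mathcal C)$ be the set of values of $\theta_{0\ell}$ at the global minimizers of $V_{\mathcal C}$. The next lemma says that a chain can pull its terminals together only if it is fully extended, and can push them apart only if it is fully contracted. The proof uses the stress-matrix certificate of rigidity theory [4], which also underlies low-rank semidefinite programming [3, 7].

**Lemma 3.6.** *Let $\mathcal C$ be a chain in $\mathcal G$, let $\mathbf\Gamma\in\Sigma(\mathcal G)$, and put $x=\Gamma_0$, $y=\Gamma_\ell$. There is a number $\mu$, called the tension, such that*

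$$
x\times\Gamma_1=-\mu\,x\times y,\qquad y\times\Gamma_{\ell-1}=-\mu\,y\times x, \tag{5}
$$

$$
\mu\,(\cos\beta-x^Ty)\ge0\qquad\forall\beta\in J(\mathcal C), \tag{6}
$$

*and $\mu=0$ if $x\times y=0$.*

**Proof.** By (4), the vector $\tau=\Gamma_j\times\Gamma_{j+1}$ is the same for all spine edges that do not belong to a ring. If $\tau=0$, take $\mu=0$. Assume from now on that $\tau\ne0$.

We first show that $y\ne\pm x$. Otherwise, rotating the chain about $x$ leaves $V_{\mathcal G}$ unchanged. The vector $\xi$ with $\xi_i=x\times\Gamma_i$ on $\mathcal C$ and $\xi_i=0$ elsewhere then satisfies $H(\xi)=0$. Since $H$ is positive semidefinite, $\xi$ lies in its kernel. Let $\zeta_0=\tau$ and $\zeta_i=0$ for $i\neq0$. The bilinear form of (3) gives $H(\xi,\zeta)=\xi_1^T\tau=\|\tau\|^2$, a contradiction.

Next we show that all attitudes in $\mathcal C$ are orthogonal to $u=\tau/\|\tau\|$. This holds on the spine, because every spine vertex lies on an edge outside the rings. Consider a ring through the spine vertices $j,j+1$. Along its added path from $j$ to $j+1$, the cross product of consecutive attitudes is a constant $\tau'$, and (4) gives $\Gamma_j\times\Gamma_{j+1}+\tau'=\tau$. Hence $\tau'$ is parallel to $u$. If $\tau'\ne0$, the attitudes on the path are orthogonal to $u$. If $\tau'=0$, they all equal $\pm\Gamma_j$.

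We can now define $\mu$ by $\tau=-\mu\,x\times y$, which gives (5). By (5), the state of $\mathcal C$ is a critical point of

$$
W=V_{\mathcal C}+\mu\,\Gamma_0^T\Gamma_\ell .
$$

Let $A$ be the adjacency matrix of $\mathcal C$ with the additional entries $A_{0\ell}=A_{\ell0}=\mu$. Criticality means that $\sum_jA_{ij}\Gamma_j=\lambda_i\Gamma_i$ for some numbers $\lambda_i$. Put $\Omega=A-\operatorname{diag}(\lambda_i)$.

If a real vector $s$ vanishes at both terminals, then (3) with $\xi_i=s_iu$ on $\mathcal C$ and zero elsewhere gives $s^T\Omega s\ge0$. The vectors $(w^T\Gamma_i)_i$, $w\in\mathbb R^3$, lie in the kernel of $\Omega$. They take arbitrary values at the terminals, because $x$ and $y$ are independent. Hence $\Omega$ is positive semidefinite. For every state $\mathbf\Gamma'$ of $\mathcal C$ it follows that

$$
2W(\mathbf\Gamma')-2W(\mathbf\Gamma)=\sum_{i,j}\Omega_{ij}\,\Gamma_i'^T\Gamma_j'\ge0 .
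$$

Choose for $\mathbf\Gamma'$ a minimizer of $V_{\mathcal C}$ with terminal distance $\beta$. Then

$$
\mu(\cos\beta-x^Ty)\ge V_{\mathcal C}(\mathbf\Gamma)-V_{\mathcal C}(\mathbf\Gamma')\ge0 .\qquad∎
$$

Although all gains are equal, a long wire acts as a weak coupling. This is made precise by the next lemma, whose proof is in Appendix A. Throughout, $L\ge4$ is even.

**Lemma 3.7.** *Let $\mathcal G_L$ be obtained from a graph $\mathcal G$, possibly disconnected, by joining each pair in a fixed list of pairs of distinct vertices by a new wire of length $L$.*

*(a) At every point of $\Sigma(\mathcal G_L)$, the terminals of each wire are not antipodal, and the points $(-1)^j\Gamma_j$, $0\le j\le L$, divide the shorter arc between them into equal parts.*

*(b) Restriction to $\mathcal G$ is a bijection from $\Sigma(\mathcal G_L)$ onto the second-order critical points of*

$$
V_{\mathcal G}+\frac1LU_L,\qquad U_L=\sum_{\text{joined pairs }\{i,j\}}L^2\Big(1-\cos\frac{\theta_{ij}}L\Big),
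$$

*in the open set where no joined pair is antipodal. It preserves the nullity of the Hessian.*

*(c) For every $\eta>0$ and all large $L$, these restrictions lie within distance $\eta$ of $\Sigma(\mathcal G)$.*

Each term of $U_L$ is a power series in $\theta_{ij}^2$. Hence $U_L$ converges with all derivatives to $U=\frac12\sum\theta_{ij}^2$, uniformly on compact subsets of the open set in (b).

## 4 Approximate formation

In this section we show that every closed invariant set can be approximated. We first obtain two operations on graphs in Lemma 4.1. Lemma 4.2 then shows that they are sufficient.

**Lemma 4.1.** *Suppose $\mathcal G$ is nondegenerate. Form $\mathcal G_L$ by adding finitely many new vertices, each joined by wires of length $L$ either*

*(i) to two vertices of $\mathcal G$ that are antipodal at no point of $\Sigma(\mathcal G)$, or*

*(ii) to three vertices of $\mathcal G$ whose attitudes sum to zero at every point of $\Sigma(\mathcal G)$.*

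*Let $\Sigma_\infty$ consist of the points of $\Sigma(\mathcal G)$, extended by placing each new vertex at the geodesic midpoint of its inputs in case (i), and at either unit normal of its inputs in case (ii).*

*Then, for large $L$, the graph $\mathcal G_L$ is nondegenerate and $\Sigma(\mathcal G_L)$ has as many orbits as $\Sigma_\infty$. With the inner vertices of the wires omitted, $\Sigma(\mathcal G_L)$ converges to $\Sigma_\infty$ in Hausdorff distance.*

**Proof.** We apply Lemma 3.7 to $\mathcal G$ together with the isolated new vertices. We first show that every limit of points of $\Sigma(\mathcal G_L)$, as $L\to\infty$, lies in $\Sigma_\infty$. By part (c), its restriction to $\mathcal G$ lies in $\Sigma(\mathcal G)$. In case (i) the two wires form one wire of length $2L$, so the new vertex is at the midpoint by part (a).

In case (ii), let $z$ be the limit of the new attitude, let $a_1,a_2,a_3$ be the limits of the inputs, and put $\theta_j=d(z,a_j)$. The equilibrium condition at the new vertex tends to

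$$
\theta_1t_1+\theta_2t_2+\theta_3t_3=0, \tag{7}
$$

where $t_j$ is the unit tangent vector at $z$ of a shortest arc to $a_j$. If one $\theta_j$ equals $\pi$, the other two equal $\pi/3$, which contradicts (7). Hence all $\theta_j<\pi$, and by part (b) the point $z$ is second-order critical for $\frac12\sum_jd(z,a_j)^2$.

Suppose $z$ lies in the plane of the inputs. The signed angles from $z$ to the inputs are $\psi$ and $\psi\pm2\pi/3$ with $|\psi|<\pi/3$, and (7) gives $\psi=0$. By (1), the second derivative normal to the plane is $1-4\pi/(3\sqrt3)<0$, a contradiction.

Thus $z$ is not in this plane. By (7), the vector $\sum_j(\theta_j/\sin\theta_j)a_j$ is parallel to $z$. It also lies in the plane, so it vanishes. Up to scale, the only linear relation among the inputs is $\sum_j a_j=0$, and $\theta/\sin\theta$ is strictly increasing. Hence the $\theta_j$ are equal. Their cosines sum to zero, so $z$ is a unit normal.

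It remains to study a neighborhood of a point of $\Sigma_\infty$. Let $\gamma$ be coordinates on a slice transversal to the rotations in the state space of $\mathcal G$, and let $\mathbf z$ be coordinates for the new attitudes. At the given point, $\partial_\gamma^2V_{\mathcal G}$ is positive definite by assumption. So is $\partial_{\mathbf z}^2U$, by (1): in case (i) both distances are below $\pi/2$, and in case (ii) the Hessian is $\sum_j t_jt_j^T=\frac32I$ on the tangent plane.

The equilibrium equations are

$$
\partial_\gamma V_{\mathcal G}+L^{-1}\partial_\gamma U_L=0,\qquad\partial_{\mathbf z}U_L=0 .
$$

They converge in $C^1$ to a system with an invertible block triangular Jacobian at the given point. For large $L$ they therefore have exactly one solution in a fixed small neighborhood, and it tends to that point. The Hessian of $V_{\mathcal G}+U_L/L$ at this solution is

$$
\begin{bmatrix}\partial_\gamma^2V_{\mathcal G}+o(1)&O(1/L)\\ O(1/L)&(\partial_{\mathbf z}^2U+o(1))/L\end{bmatrix},
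$$

which is positive definite for large $L$ by a Schur complement. Since $\Sigma_\infty$ has finitely many orbits, the claims follow from Lemma 3.7(b) and equivariance. ∎

Operation (ii) produces agents with two stable positions, which will select among finitely many target configurations. Fix $q\ge0$ and put $X=\{-1,1\}^q$.

**Lemma 4.2.** *Let $\mathcal A$ be a closed set of maps $X\to\mathcal S^2$ that contains three linearly independent constants and the maps $\sigma\mapsto\sigma_le_3$, $1\le l\le q$. Suppose $\mathcal A$ is closed under negation and under pointwise midpoints of nowhere antipodal pairs. Then $\mathcal A$ contains every map $X\to\mathcal S^2$.*

**Proof.** Let $f,g\in\mathcal A$ be nowhere antipodal. By repeated bisection and closedness, $\mathcal A$ contains the pointwise geodesic interpolation between $f$ and $g$ with any fixed ratio. In particular, the constants in $\mathcal A$ include the great circle through any two independent ones. Hence $\mathcal A$ contains all constants.

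Let $e\in\{e_1,e_2\}$, and let $f_1,\dots,f_r\in\mathcal A$ take values in $e^\perp$. We claim that if a linear combination $h=\sum_j w_jf_j$ vanishes nowhere, then

$$
h/\|h\|\in\mathcal A. \tag{8}
$$

By negation and scaling, assume $w_j\ge0$ and $\sum_j w_j=1$. The maps $e\cos\varepsilon+f_j\sin\varepsilon$ belong to $\mathcal A$. Successive interpolations between them give $g\in\mathcal A$ with $g=e+\varepsilon h+O(\varepsilon^2)$. The midpoint of $g$ and $-e$ is $(g-e)/\|g-e\|$, which tends to $h/\|h\|$ as $\varepsilon\downarrow0$. This proves (8).

For $\rho\in X$ and a unit vector $p\perp e$, apply (8) to

$$
h(\sigma)=\Big(q-\sum_l\rho_l\sigma_l\Big)e_3+\varepsilon p
$$

and let $\varepsilon\downarrow0$. This shows that $\mathcal A$ contains the map $f_{\rho,p}$ that equals $p$ at $\rho$ and $e_3$ elsewhere. Every map $f:X\to\mathcal S^2\cap e^\perp$ satisfies

$$
f=e_3+\sum_{\rho\in X}\big(f_{\rho,f(\rho)}-e_3\big),
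$$

so it belongs to $\mathcal A$ by (8).

Finally, let $p\in\mathcal S^2$ have third coordinate $p_3\ne0$. Choose a unit vector $u$ orthogonal to $e_1$ and to $2p_2p-e_2$. If $p^Tu=0$, then $u=\pm e_3$ and $p_3=0$. We may therefore choose the sign of $u$ so that $p^Tu>0$. The unit vector $v=2(p^Tu)p-u$ is orthogonal to $e_2$, and $p$ is the midpoint of $u$ and $v$. Applying this at each point of $X$ shows that $\mathcal A$ contains all maps whose third coordinate vanishes nowhere. These maps are dense. ∎

**Theorem 4.3.** *Suppose $\mathcal K\subset(\mathcal S^2)^n$ is nonempty, closed and $\mathcal O(3)$-invariant, and let $\varepsilon>0$. There is a connected nondegenerate graph $\mathcal G$ of maximum degree three, with $n$ distinct leaves, such that the restriction of $\Sigma(\mathcal G)$ to these leaves is within Hausdorff distance $\varepsilon$ of $\mathcal K$. If $\mathcal K$ is a single orbit, then $\Sigma(\mathcal G)$ can be made a single orbit.*

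**Proof.** Call a list $(f_1,\dots,f_r)$ of maps $X\to\mathcal S^2$ *realizable* if the set

$$
\{(Rf_1(\sigma),\dots,Rf_r(\sigma)):\sigma\in X,\ R\in\mathcal O(3)\}
$$

is a Hausdorff limit of restrictions of sets $\Sigma(\mathcal G)$ to $r$ distinct leaves. Here the graphs must be connected and nondegenerate, have maximum degree three, and have $2^q$ orbits in $\Sigma(\mathcal G)$.

Start with a triangle. Up to rotation, its attitudes are fixed unit vectors $a_1,a_2,a_3\perp e_3$ with zero sum. By Lemma 3.5, attached trees of maximum degree three provide any number of leaves carrying each $a_j$. Apply Lemma 4.1(ii) with $q+1$ new vertices $z_0,\dots,z_q$, using different leaves for different wires. Then $\Sigma_\infty$ has $2^q$ orbits, represented by $\Gamma_{z_0}=e_3$ and $\Gamma_{z_l}=\sigma_le_3$.

The vertex two steps from $z_l$ on one of its wires has degree two, and its attitude is within $2\pi/L$ of $\Gamma_{z_l}$. Attaching a path of two edges to each such vertex shows that

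$$
(a_1,\ a_2,\ e_3,\ \sigma_1e_3,\ \dots,\ \sigma_qe_3) \tag{9}
$$

is realizable.

Entries of a realizable list may be deleted. By Lemma 3.5 they may also be repeated or negated, by attaching trees to the corresponding leaves. The midpoint of two nowhere antipodal entries may be appended as well. To do so, repeat both entries and take an approximation so close that the two additional leaves are never antipodal. Then apply Lemma 4.1(i) to these leaves, and attach a path of two edges to the new vertex.

Consider the maps obtained from (9) by finitely many negations and midpoints. Every finite list of them is realizable, and their closure satisfies the assumptions of Lemma 4.2. Limits of realizable lists are realizable, so every list is realizable.

Now choose $q$ and $(f_1,\dots,f_n)$ so that the configurations $(f_1(\sigma),\dots,f_n(\sigma))$ form an $\varepsilon/2$-dense subset of $\mathcal K$, and realize this list to accuracy $\varepsilon/2$. If $\mathcal K$ is a single orbit, take instead $q=0$ and one point of $\mathcal K$. ∎

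For large groups, approximate formation does not require any added agents.

**Corollary 4.4.** *For every $\varepsilon>0$ there is a number $M$ with the following property. For all $n\ge M$ and $p\in(\mathcal S^2)^n$, there is a connected graph on exactly $n$ agents, with no bound on the degrees, for which the orbit of a state $\mathbf\Gamma$ is almost globally asymptotically stable and $d(\Gamma_i,p_i)\le\varepsilon$ for all but at most $M$ agents. If every cap of radius $\varepsilon$ contains at least $M$ of the $p_i$, the bound can be achieved for all agents.*

**Proof.** Apply Theorem 4.3, with accuracy $\varepsilon/2$, to the orbit of a finite $\varepsilon/2$-dense subset of $\mathcal S^2$. Let $M$ be the number of vertices of the resulting graph. Its second-order equilibria form the orbit of one state $\mathbf\Gamma^*$, whose attitudes are $\varepsilon$-dense.

Assign $M$ of the agents to these vertices. Attach each remaining agent $i$ as a leaf to a vertex $j$ with $d(\Gamma_j^*,-p_i)\le\varepsilon$, and apply Lemmas 3.5 and 3.3. Under the condition on caps, each vertex $j$ can in turn be assigned an unused agent whose target is within $\varepsilon$ of $\Gamma_j^*$. ∎

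## 5 Exact formation

In this section the approximation error is removed for admissible sets. We first encode the formation in a linkage, and then combine the linkage with a graph from Theorem 4.3.

A *linkage* is a graph on joints $1,\dots,n$ whose edges, called bars, have lengths $\beta_{vw}\in\{\pi/3,\pi/5\}$. A *realization* is a point $p\in(\mathcal S^2)^n$ with $p_v^Tp_w=\cos\beta_{vw}$ for all bars. It is *regular* if these equations have linearly independent differentials at $p$. Equivalently, numbers $\mu_{vw}=\mu_{wv}$ assigned to the bars satisfy

$$
\sum_{w}\mu_{vw}\,p_v\times p_w=0\quad\text{for all }v
$$

only if they all vanish.

The next lemma is a variant of the universality theorems of [13, 8, 9] with two bar lengths and independent constraints. It says nothing about realizations far from $\mathcal K$. The proof is in Appendix A.

**Lemma 5.1.** *Suppose $\mathcal F\subset(\mathcal S^2)^k$ is admissible. There are a linkage with $n\ge k$ joints and a compact $\mathcal O(3)$-invariant set $\mathcal K$ of regular realizations such that $\Pi(\mathcal K)=\mathcal F$, and $\Pi$ maps every realization sufficiently close to $\mathcal K$ into $\mathcal F$.*

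Fix this linkage and $\mathcal K$. Let $m$ be a large odd integer and put $\delta=2\pi/m$. A *tether* is the chain with spine $0,\dots,6$ in which the edges $\{1,2\}$ and $\{4,5\}$ are completed to rings of size $m$. By Lemmas 3.4 and 3.5, its minimizers satisfy

$$
d(\Gamma_0,\Gamma_2)=d(\Gamma_2,\Gamma_6)=\pi/m,
$$

and the angle between these two arcs is arbitrary. Hence a tether has $J=[0,\delta]$.

The inter-agent graph is built in five steps.

1. Take the graph of Theorem 4.3 for $\mathcal K$ with $\varepsilon=\delta^2$. We call it the *guide*.
2. For each joint $v$, attach a tether to the $v$th distinguished leaf of the guide. Its other terminal is a new vertex, which is agent $v$.
3. Attach to agent $v$ a tree $\mathcal T_v$ that has, for each bar $\{v,w\}$, a separate leaf $(v,w)$ at positive even distance from $v$. Keep all degrees at most three.
4. For each bar $\{v,w\}$ with $v<w$, take a new ring of size $\pi/\beta_{vw}\in\{3,5\}$ with adjacent vertices $r_{vw},r'_{vw}$. Join $r_{vw}$ to the leaf $(v,w)$ by an edge.
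5. For each such bar, join $r'_{vw}$ to the leaf $(w,v)$ by a wire of length $L$.

Let $\mathcal G^\circ$ be the graph after step 4, and $\mathcal G_L$ the final graph. Both are connected and have maximum degree three. The graph $\mathcal G^\circ$ arises from the guide by successively attaching single vertices and odd rings by one edge. It is therefore tame, and $\Sigma(\mathcal G^\circ)$ is described by Lemmas 3.4 and 3.5. In $\mathcal G_L$, the vertices $(v,w)$ and $(w,v)$ are the terminals of a chain with $J=\{\beta_{vw}\}$, which we call a *bar chain*.

The following lemma is the main step.

**Lemma 5.2.** *Suppose $m$ is sufficiently large, and $L$ is sufficiently large depending on $m$. Then at every point of $\Sigma(\mathcal G_L)$ all bar chains and all tethers have zero tension.*

**Proof.** All constants, including those in $O(\cdot)$, depend only on the linkage and $\mathcal K$. Let $\mathbf\Gamma\in\Sigma(\mathcal G_L)$. Write $y_v$, $x_v$ and $x_{vw}$ for the attitudes of the $v$th guide leaf, of agent $v$ and of the vertex $(v,w)$, respectively.

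By Lemma 3.7(c), for large $L$ the restriction of $\mathbf\Gamma$ to $\mathcal G^\circ$ is within $\delta^2$ of $\Sigma(\mathcal G^\circ)$. Hence there is a $p\in\mathcal K$ with

$$
y_v=p_v+O(\delta^2),\qquad x_v=p_v+O(\delta),\qquad x_{vw}=x_v+O(\delta^2). \tag{10}
$$

Let $\mu=(\mu_{vw})$ be the tensions of the bar chains and $\nu_v$ those of the tethers. Put $b_v=x_v\times y_v$, so that $b_v=O(\delta)$. Apply (4) to the vertices of $\mathcal T_v$, including $v$, and use (5). This gives

$$
\nu_vb_v+\sum_w\mu_{vw}\,x_{vw}\times x_{wv}=0. \tag{11}
$$

We estimate $Q=\sum_v\nu_v\|b_v\|^2$ from both sides.

*Lower bound.* Suppose $\nu_v\ne0$. By Lemma 3.6, $x_v\ne y_v$, so (6) with $\beta=0$ gives $\nu_v>0$. Then (6) with $\beta=\delta$ gives $d(x_v,y_v)\ge\delta$. This distance is also $O(\delta)$, so $\|b_v\|\ge\delta/2$ for small $\delta$.

By regularity and compactness of $\mathcal K$, there is a $c>0$, independent of $p$ and $\mu$, such that

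$$
\sum_v\Big\|\sum_w\mu_{vw}\,p_v\times p_w\Big\|\ge2c\|\mu\| .
$$

For small $\delta$, (10) and (11) then give $\sum_v\nu_v\|b_v\|\ge c\|\mu\|$. Therefore

$$
Q\ge\tfrac12c\,\delta\|\mu\|. \tag{12}
$$

*Upper bound.* Take the inner product of (11) with $b_v$ and sum over $v$:

$$
Q=-\sum_{\{v,w\}}\mu_{vw}\,(b_v-b_w)^T(x_{vw}\times x_{wv}).
$$

By (10),

$$
b_v\times x_v=y_v-(x_v^Ty_v)x_v=p_v-x_v+O(\delta^2).
$$

Consequently,

$$
\begin{aligned}
(b_v-b_w)^T(x_{vw}\times x_{wv})
&=(b_v\times x_v)^Tx_w+(b_w\times x_w)^Tx_v+O(\delta^2)\\
&=(p_v-x_v)^Tx_w+(p_w-x_w)^Tx_v+O(\delta^2)\\
&=p_v^Tp_w-x_v^Tx_w+O(\delta^2)\\
&=\cos\beta_{vw}-x_{vw}^Tx_{wv}+O(\delta^2).
\end{aligned}
$$

By (6), $\mu_{vw}(\cos\beta_{vw}-x_{vw}^Tx_{wv})\ge0$ for every bar. Hence, for a constant $C$,

$$
Q\le C\delta^2\|\mu\|. \tag{13}
$$

If $\delta<c/(2C)$, then (12) and (13) force $\mu=0$. Equation (11) now gives $\nu_vb_v=0$, so $\nu_v=0$ for all $v$. ∎

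We can now solve the intrinsic formation problem.

**Theorem 5.3.** *For $k\ge1$ and $\mathcal F\subset(\mathcal S^2)^k$, the following are equivalent, with auxiliary agents allowed as in Definition 3.1.*

*(i) $\mathcal F$ is generated by (2) on a connected cubic graph.*

*(ii) $\mathcal F$ is generated by an $\mathcal O(3)$-equivariant polynomial vector field with real algebraic coefficients.*

*(iii) $\mathcal F$ is nonempty, closed, $\mathcal O(3)$-invariant and $\mathbb Q$-semialgebraic.*

*In (i), the graph can be chosen so that $\mathcal M$ is the set of local minimizers of $V_{\mathcal G}$ and every other equilibrium is exponentially unstable. If $\mathcal F$ is a single orbit, it can in addition be chosen so that all local minimizers are global.*

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 3.2. Assume (iii) and construct $\mathcal G_L$ as above.

Choose $m$ large enough for Lemma 5.2, and so large that $\Pi$ maps every realization $x$ satisfying (10) into $\mathcal F$. Then choose $L$ large enough for Lemma 5.2, and so large that the restriction of $\Sigma(\mathcal G_L)$ lies in a neighborhood of $\Sigma(\mathcal G^\circ)$ containing no other equilibrium of $\mathcal G^\circ$. These choices are possible by Lemmas 5.1, 3.3 and 3.7(c).

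Let $\mathbf\Gamma\in\Sigma(\mathcal G_L)$. By Lemma 5.2 and (5), the last two attitudes on each wire of step 5 are collinear. By Lemma 3.7(a), all consecutive attitudes on that wire are then antipodal. The terms of $V_{\mathcal G_L}$ belonging to these wires thus vanish, together with their gradients. It follows that the restriction of $\mathbf\Gamma$ is an equilibrium of $\mathcal G^\circ$, and by the choice of $L$ it lies in $\Sigma(\mathcal G^\circ)$.

This restriction is a local minimizer of $V_{\mathcal G^\circ}$, and the wire terms are nonnegative. Hence $\mathbf\Gamma$ is a local minimizer, and $\mathcal G_L$ is tame.

Lemmas 3.4 and 3.5 also give $x_{vw}=x_v$ and $d(x_v,x_w)=\beta_{vw}$ for every bar. So $x=(x_1,\dots,x_n)$ is a realization satisfying (10), and $\Pi(\mathbf\Gamma)\in\mathcal F$.

Conversely, let $p\in\mathcal K$. The guide has a local minimizer with $d(y_v,p_v)\le\delta^2\le\delta$ for all $v$. Set $x_v=p_v$. Every tether, tree and bar chain can then be placed at a global minimizer of its own potential. The resulting state is a local minimizer of $V_{\mathcal G_L}$. Hence

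$$
\Pi(\Sigma(\mathcal G_L))=\Pi(\mathcal K)=\mathcal F .
$$

It remains to make the graph cubic. Let $\mathcal H$ be the complete graph on four vertices with one edge subdivided. It has one vertex of degree two and four of degree three. By [2, Corollary 5.11], if $r>s/2$, every second-order critical point of a linear function of the Gram matrix of $s$ unit vectors in $\mathbb R^r$ is a global minimizer. With $s=5$ and $r=3$, this shows that $\Sigma(\mathcal H)$ consists of global minimizers.

For each missing edge at a vertex of $\mathcal G_L$, join that vertex to the degree-two vertex of a new copy of $\mathcal H$. The resulting graph $\mathcal G$ is connected and cubic. By Lemma 3.5 it is tame and $\Pi(\Sigma(\mathcal G))=\mathcal F$. Lemma 3.3 gives (i) with $\mathcal M=\Sigma(\mathcal G)$. At every other equilibrium, $H$ has a negative eigenvalue.

If $\mathcal F$ is a single orbit, replace $\mathcal K$ by one of its orbits, and use a guide whose second-order equilibria form a single orbit. The description above shows that $V_{\mathcal G}$ is then constant on $\Sigma(\mathcal G)$, which contains the global minimizers. ∎

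**Corollary 5.4.** *Let $p\in(\mathcal S^2)^k$. The orbit of $p$ is generated by (2) on some graph if and only if all $p_i^Tp_j$ are algebraic numbers. In that case a connected cubic graph suffices.*

**Proof.** The orbit is $\{x:x_i^Tx_j=p_i^Tp_j\ \forall i,j\}$, which is admissible when these numbers are algebraic. Conversely, if the orbit is $\mathbb Q$-semialgebraic, so is each one-point set $\{p_i^Tp_j\}$, and its element is then algebraic. ∎

**Remark 5.5.** The degree three cannot be lowered. A connected graph of maximum degree two is a path or a ring. At any of its equilibria the cross product of consecutive attitudes is constant, so all attitudes lie on one great circle.

**Remark 5.6.** Condition (ii) covers all laws $\omega_i=\sum_jh_{ij}(\Gamma_i^T\Gamma_j)\,\Gamma_i\times\Gamma_j$ in which the $h_{ij}$ are polynomials with real algebraic coefficients. The gains may be signed, may differ between edges, and need not be symmetric. Once auxiliary agents are allowed, none of these freedoms enlarges the class of generated formations.

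## 6 Examples

In this section we apply Theorem 5.3 to three design tasks. In each case there is a connected cubic graph, with auxiliary agents, on which (2) drives the first $k$ agents to the stated set from almost every initial state.

*Polyhedra.* The vertex directions of the Platonic and Archimedean solids have algebraic inner products. Each solid, with any prescribed labeling, is therefore attained exactly up to rotation and reflection, with constant gain. The same holds for any configuration with rational coordinates, however asymmetric.

*Optimal separation.* The solutions of the Tammes problem form the set

$$
\Big\{x\in(\mathcal S^2)^k:\ \max_{i<j}x_i^Tx_j\le\max_{i<j}y_i^Ty_j\ \ \forall y\in(\mathcal S^2)^k\Big\}.
$$

This set is admissible for every $k\ge2$, including those $k$ for which the optimal configurations are unknown.

*Coverage.* Suppose each agent carries a camera whose field of view has half-angle $\rho$, with $\cos\rho$ algebraic. The configurations that leave no direction unobserved form the set

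$$
\{x\in(\mathcal S^2)^k:\ \forall y\in\mathcal S^2\ \exists i\ \ x_i^Ty\ge\cos\rho\},
$$

which is admissible whenever it is nonempty. Here the formation is in general a continuum of shapes, and every one of them extends to a local minimizer of the potential.

## 7 Conclusions

With auxiliary agents, the sign-reversed consensus protocol on undirected graphs stabilizes almost globally exactly those static formations that are nonempty, closed, $\mathcal O(3)$-invariant and $\mathbb Q$-semialgebraic. Three neighbors per agent suffice. The cyclic formations of odd rings supply the exact lengths in the construction, and long paths supply the weak couplings.

The graphs obtained here are large, and we have estimated neither their size nor their convergence rate. The smallest graph that generates a given formation remains to be determined. A corresponding characterization of the rotating formations produced by directed graphs is also not addressed here.

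## A Proofs

### A.1 Proof of Lemma 3.3

Every trajectory of an analytic gradient flow on a compact analytic Riemannian manifold converges to a critical point [10].

At an equilibrium outside $\Sigma(\mathcal G)$, the derivative of the time-one map has an eigenvalue larger than one. By the center-stable manifold theorem [16, Theorem III.7], this equilibrium has a neighborhood such that the points whose forward iterates all stay in it lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover all these equilibria. The initial states converging to them therefore lie in countably many diffeomorphic images of null sets.

Suppose $\mathcal G$ is tame. The polynomial $V_{\mathcal G}$ has finitely many critical values, so $\Sigma(\mathcal G)$ is a finite union of compact sets $\Sigma_c$ on which $V_{\mathcal G}=c$. Each $\Sigma_c$ has an open neighborhood on which $V_{\mathcal G}\ge c$ and no other critical value is attained. In this neighborhood every equilibrium has value $c$, and every point with value $c$ is a local minimizer and hence lies in $\Sigma_c$. Thus $V_{\mathcal G}-c$ is a strict Lyapunov function for $\Sigma_c$, and the remaining claims follow. ∎

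### A.2 Proof of Lemma 3.7

(a) Put $Y_j=(-1)^j\Gamma_j$ and $\alpha_j=d(Y_j,Y_{j+1})$. At an equilibrium, $Y_j\times Y_{j+1}$ does not depend on $j$. Write it as $au$, where $a\ge0$ and $u$ is a unit vector orthogonal to all $Y_j$. Then $\sin\alpha_j=a$ for all $j$.

Vary $Y_j$ in the direction $s_ju$, with $s_0=s_L=0$. By (3),

$$
\sum_{j=1}^{L-1}(\cos\alpha_{j-1}+\cos\alpha_j)s_j^2-2\sum_{j=1}^{L-2}s_js_{j+1}\ge0. \tag{A.1}
$$

If $\alpha_{j-1}\ne\alpha_j$, these angles are supplementary. The matrix of (A.1) would then have a zero diagonal entry in a nonzero row, which is impossible. So all $\alpha_j$ equal one angle $\alpha$, and $Y_j$ is obtained from $Y_0$ by a rotation through $j\alpha$ about $u$.

The smallest eigenvalue of (A.1) is $2\cos\alpha-2\cos(\pi/L)$, so $L\alpha\le\pi$. If $L\alpha=\pi$, the terminals are antipodal while $\Gamma_0\times\Gamma_1\ne0$, which contradicts (5).

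(b) Suppose the terminal distance is $\theta<\pi$. The equally spaced arc depends smoothly on the terminals. With the terminals fixed, it is a critical point of the potential of the wire, with value $L(1-\cos(\theta/L))$.

Its Hessian with fixed terminals is the direct sum of the form (A.1) and the in-plane form $\cos\alpha\sum_j(s_{j+1}-s_j)^2$, where $\alpha=\theta/L$. Both are positive definite. Eliminating the inner vertices therefore gives $V_{\mathcal G}+U_L/L$. At a critical point, the Hessian of this function is the Schur complement of a positive definite block of $H$. Together with (a), this proves (b).

(c) Each term of $U_L$ has the form $g_L(\theta^2/2)$, where

$$
g_L'(\theta^2/2)=\frac{\sin(\theta/L)}{\theta/L}\in[0,1]
$$

is decreasing in $\theta$. By the facts in Section 2, the gradient of $U_L$ is bounded and its Hessian is bounded from above, uniformly in $L$ and in the state. By (b), at the restricted points the gradient of $V_{\mathcal G}$ is $O(1/L)$ and its Hessian is bounded from below by $-O(1/L)$. All their limit points thus lie in $\Sigma(\mathcal G)$, and (c) follows by compactness. ∎

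### A.3 Proof of Lemma 5.1

We first describe a compact semialgebraic set by independent polynomial equations.

**Lemma A.1.** *Let $A\subset\mathbb R^\kappa$ be nonempty, compact and $\mathbb Q$-semialgebraic. There are a polynomial map $g$ with integer coefficients, in at least $\kappa$ variables, and a compact set $B\subset g^{-1}(0)$ on which $Dg$ is surjective, with the following property. The projection onto the first $\kappa$ variables maps $B$ onto $A$, and maps a neighborhood of $B$ in $g^{-1}(0)$ into $A$.*

**Proof.** All varieties are taken over the field of real algebraic numbers. We begin as in [9, Proposition 1.13]. By the finiteness theorem [1, Theorem 2.7.2], the closed set $A$ is a finite union of sets $\{P_1\ge0,\dots,P_r\ge0\}$ defined over this field. Each of them is the projection of the compact real locus of the reduced affine variety $Z=\{P_j=t_j^2,\ 1\le j\le r\}$.

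By resolution of singularities [6], there are a smooth variety $\widetilde Z$ and a projective morphism $\widetilde Z\to Z$ that is an isomorphism over the nonsingular locus. The real locus of $\widetilde Z$ is compact. Repeat the construction for the singular locus of $Z$, which has smaller dimension, and continue in this way. This gives finitely many smooth varieties with compact real loci, and morphisms under which the images of these loci have union $A$.

Cover these varieties by finitely many irreducible affine open sets. Multiply the open sets by affine spaces to make their dimensions equal, and let $Y$ be their disjoint union. Then $Y$ is a smooth affine variety of pure dimension. It has a morphism $h$ such that

$$
h(Y(\mathbb R))=A=h(B_0)
$$

for some compact $B_0\subset Y(\mathbb R)$.

Embed $Y$ as a closed subvariety of an affine space whose first $\kappa$ coordinates are $h$. Let $f=(f_1,\dots,f_s)$ generate its ideal. On $Y$, the rank of $Df$ equals the codimension $c$ of $Y$. Introduce a matrix of new variables $C\in\mathbb R^{c\times s}$, and set

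$$
g(y,C)=Cf(y).
$$

Let $B$ consist of the pairs $(y,C)$ in which $y\in B_0$ and the rows of $C$ form an orthonormal basis of the range of $Df(y)$. Since the rank is constant, $B$ is compact. It projects onto $A$.

At a point of $B$, the matrix $C\,Df(y)$ has rank $c$. Near that point, $g^{-1}(0)$ is therefore a manifold of codimension $c$. It contains the manifold $Y(\mathbb R)\times\mathbb R^{c\times s}$, which has the same codimension, so the two coincide locally. Hence nearby zeros of $g$ project into $A$.

Finally, the coefficients of $g$ are rational polynomials in a single real algebraic number $\alpha$. Replace $\alpha$ by a new variable, whose value on $B$ is $\alpha$, and add the minimal polynomial of $\alpha$ as an equation. Since $\alpha$ is a simple root, all the properties above are preserved. Clearing denominators completes the proof. ∎

We turn to the linkage, and use the following observation repeatedly. Suppose a new joint $z$ is joined to two earlier joints $u,v$, and $\det(u,v,z)\ne0$. Then the two new equations have an invertible derivative in $z$. They determine $z$ locally as a smooth function of $u$ and $v$, and regularity is preserved.

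*Step 1: right angles.* Let $\phi=(1+\sqrt5)/2$, so that $\cos(\pi/5)=\phi/2$ and $\phi^2+1+\phi^{-2}=4$. Given joints $u,v$, add joints $a_+,a_-$. Join both to $u$ by bars of length $\pi/5$, both to $v$ by bars of length $\pi/3$, and join them to each other by a bar of length $\pi/5$. If $u\perp v$, these five equations are satisfied by

$$
a_\pm=\tfrac12\big(\phi u+v\pm\phi^{-1}u\times v\big).
$$

Near this realization, the first four bars determine $a_\pm$ smoothly, as mirror images in the plane of $u$ and $v$. With $s=u^Tv$, they give

$$
a_+^Ta_-=\frac{\phi^2+1-2\phi s}{2(1-s^2)}-1 .
$$

At $s=0$ this function has value $\phi/2$ and derivative $-\phi\neq0$. The equation of the fifth bar is thus locally a nonvanishing multiple of $u^Tv=0$. We may therefore use bars of length $\pi/2$ below, and replace each of them in this way at the end.

*Step 2: a projective frame.* Take three mutually orthogonal joints, and a fourth joint at distances $\pi/5$ and $\pi/3$ from the first two. The realization

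$$
e_1,\quad e_2,\quad e_3,\quad \tfrac12(\phi,1,\phi^{-1})^T \tag{A.2}
$$

is regular and locally unique up to rotation.

Let $\Delta=\operatorname{diag}(\phi,1,\phi^{-1})$. Represent a projective point $[p]$ by a unit multiple of $\Delta p$, and a line $\{p:l^Tp=0\}$ by a unit multiple of $\Delta^{-1}l$. Incidence is then orthogonality. Writing $(s,t)$ for $[s:t:1]$, the joints (A.2) represent the horizontal and vertical points at infinity and the points $(0,0)$ and $(1,1)$.

The line through two distinct points, or the intersection of two distinct lines, is obtained as a new joint orthogonal to two independent earlier joints. The observation above applies to each such step.

*Step 3: arithmetic.* We use the classical constructions of von Staudt, as in [13, 8]. Construct the diagonal through $(0,0)$ and $(1,1)$, and its point at infinity. Encode a real number $t$ by the point $(t,t)$. A variable is a new joint with one right-angle bar to the diagonal, and $t$ is a local coordinate for its position.

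Horizontal and vertical lines produce $(s,t)$ from $(s,s)$ and $(t,t)$, and produce $(t,t)$ from $(s,t)$. The vertical line through $(t,t)$ meets

- the line through $(0,s)$ parallel to the diagonal at $(t,s+t)$;
- the line through $(0,0)$ and $(1,s)$ at $(t,st)$.

For all real $s,t$, these steps involve only distinct points and distinct lines. Every polynomial with nonnegative integer coefficients can thus be evaluated.

To impose an integer polynomial equation $g_j=0$, write $g_j=g_j^+-g_j^-$ with nonnegative coefficients. Construct the point $(g_j^+,g_j^-)$, and join it to the diagonal by a right-angle bar. After the constructed joints are eliminated, the equation of this bar is a smooth nonvanishing multiple of $g_j=0$.

*Step 4: the formation.* Let

$$
\mathcal F_0=\{x\in\mathcal F:|e_3^Tx_i|\ge1/(2k)\ \ \forall i\}.
$$

For any $x$, the $k$ bands $\{e\in\mathcal S^2:|e^Tx_i|<1/(2k)\}$ cover at most half the area of the sphere. Hence $\mathcal O(3)\mathcal F_0=\mathcal F$.

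For $x\in\mathcal F_0$, write $x_i=w_i\Delta(s_i,t_i,1)^T$. The tuples $(s_i,t_i,w_i)_{i\le k}$ form a nonempty compact $\mathbb Q$-semialgebraic set $A\subset\mathbb R^{3k}$, on which no $w_i$ vanishes. Take $g$ and $B$ from Lemma A.1. Introduce a joint for each variable of $g$, impose all equations $g_j=0$, and construct the points $(s_i,t_i)$ as new joints with labels $1,\dots,k$.

Let $\mathcal K_0$ be the set of realizations in which the frame is (A.2), the variables lie in $B$, and the third coordinate of joint $i$ has the sign of $w_i$ for $i\le k$. This set is compact. Its realizations are regular, because $Dg$ is surjective on $B$. Joint $i$ is a unit vector and a positive multiple of the unit vector $w_i\Delta(s_i,t_i,1)^T$, so the two are equal. Hence $\Pi(\mathcal K_0)=\mathcal F_0$, and $\mathcal K=\mathcal O(3)\mathcal K_0$ satisfies $\Pi(\mathcal K)=\mathcal F$.

Finally, take a realization sufficiently close to $\mathcal K$. After an orthogonal transformation, it is close to $\mathcal K_0$ and its frame is exactly (A.2). Its variables form a zero of $g$ close to $B$, so $(s_i,t_i,w_i)_{i\le k}\in A$. The sign conditions persist by continuity. Joint $i$ therefore again equals $w_i\Delta(s_i,t_i,1)^T$, and the transformed realization projects into $\mathcal F_0$. The original realization projects into $\mathcal F$. ∎
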